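# Support vector machines and interpolation coincide for all labelings: exact thresholds for every $\ell_p$ norm

Claude

*Autonomous unpublished manuscript*

## Abstract

With enough features, the support vector machine (SVM) and the minimum-norm interpolator of a fixed labeling are the same vector. We ask how many Gaussian features make them the same *learning rule* on $n$ given inputs, so that they agree on all $2^n$ labelings. We find a sharp threshold, with its constant, for every $\ell_p$ norm. For $p>4/3$, the threshold is $d=\mathcal E^2n^2$, where $\mathcal E$ is the ground state energy of an explicit mixed spin glass and is given by the Parisi formula. For $1<p\le 4/3$, a single entry of the data matrix decides the outcome, and the threshold is an explicit multiple of $n^{p/(2p-2)}\sqrt{\log n}$. For $p=1$, the threshold is super-exponential: $\log d=\kappa_\star n^2$, where $\kappa_\star=\max_\theta\theta^2\log(2-2\theta)\approx0.032$. No norm of any kind improves on the Euclidean threshold $2n^2/\pi$.

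## 1 Introduction

The hard-margin SVM finds the shortest $w\in\mathbb R^d$ with $y_ix_i^\top w\ge1$ on the training examples $(x_1,y_1),\dots,(x_n,y_n)$. Minimum-norm interpolation requires equality in these constraints. When the two solutions agree, every example lies on the margin. This event is called *support vector proliferation* (SVP) [8, 14].

Ardeshir, Sanford and Hsu [2] located the transition to SVP at $d=2n\log n$ for the Euclidean norm and isotropic Gaussian features, and they proposed studying other $\ell_p$ norms. In their model the labels are fixed before the features are drawn. Their threshold therefore does not cover labels that are corrupted, or assigned by another procedure, after the features have been seen.

We study *uniform SVP*, the event that SVP occurs for every $y\in\{\pm1\}^n$. This is a property of the inputs alone, and it says exactly that the two methods are interchangeable on those inputs. We answer three questions about it.

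1. *Which norm makes the two methods agree soonest?*

   The Euclidean norm does. Its threshold is $2n^2/\pi$, and no other norm or feature covariance has a smaller one.

2. *How does the threshold depend on $p$?*

   There is a change of mechanism at $p=4/3$. Above this value, finding the worst labeling amounts to finding the ground state of a spin glass, and the threshold is quadratic in $n$. At and below it, the worst labeling copies the signs of one feature, and the threshold is super-quadratic. We give the leading constant in both cases.

3. *Does exponential dimension suffice for $\ell_1$?*

   The convex hull of the signed feature columns is nearly round once $d=e^{Cn}$ for a large constant $C$, which suggested the scale $\exp(\Theta(n))$ in [2]. This is far too small for uniform SVP. The threshold is $\exp((\kappa_\star+o(1))n^2)$.

### 1.1 Outline of our results

Section 2 reduces uniform SVP to a bound on a leave-one-out maximum (Proposition 1). Section 3 gives the lower bound for all norms (Theorem 1). Section 4 gives the thresholds for $1<p\le\infty$ (Theorem 2), and Section 5 gives the threshold for $p=1$ (Theorem 3). Each section explains the idea of its proof. The complete proofs are in the appendices.

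### 1.2 Related work

**SVP for all labelings.** The closest earlier result is due to Muthukumar et al. [14]. They give a sufficient condition for uniform SVP in the Euclidean norm, which for isotropic Gaussian features reads $d\ge Cn^2\log n$. The case $p=2$ of Theorem 2 removes the logarithm, identifies the constant and supplies the converse. We know of no earlier threshold for uniform SVP in any norm.

**SVP for one labeling.** Hsu, Muthukumar and Xu [8] gave the leave-one-out criterion for $p=2$, and [2] gave the dual sign criterion for $\ell_p$. Proposition 1 adapts both. Other work treats mixture models [13, 22], several classes [21] and kernels [9]. The $\ell_1$ conjecture stated in [2] concerns one fixed labeling, which is a different event from ours, and we do not address it.

**Interpolation in general norms.** The prediction error of minimum-norm interpolators has been studied through Gaussian comparison [10, 20], through the local theory of Banach spaces [11, 12], and for non-Gaussian features [4]. Those works bound the risk for a single response vector. Here we must control exponentially many interpolators at once, up to the constant in their Gaussian width. We use Gordon's form of Dvoretzky's theorem [7]; see [16] for a finer study in $\ell_q$.

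**Spin glasses.** The Parisi formula was proved by Talagrand [18] for even mixtures and by Panchenko [15] for general ones. Auffinger and Chen [3] gave a zero-temperature form. Identifying a combinatorial maximum by comparison with a spin glass is an established strategy, used for example for cuts of random graphs in [6].

## 2 Preliminaries

### 2.1 Notation

The matrix $X\in\mathbb R^{n\times d}$ has rows $x_i$, and $X_{\setminus i}$ is $X$ without row $i$. Throughout, $m=n-1$ and $1/p+1/q=1$. We write $g$ for a standard normal variable, $\bar\Phi(t)=\mathbb P(g>t)$, and $\mu_q=\mathbb E|g|^q$, so that $\mu_1=\sqrt{2/\pi}$. The standard Gaussian measure on $\mathbb R^n$ is $\gamma_n$. Signs, absolute values, positive parts and the product $\circ$ act on vectors coordinatewise. Unit vectors are Euclidean unit vectors.

Limits are taken as $n\to\infty$ with $p$ fixed. "With high probability" means with probability tending to one. To prove a limit, it suffices to prove it along a further subsequence of any given subsequence, and we use this freely to split into cases.

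### 2.2 Optimization problems

Let $X$ have rank $n$, and let $\|\cdot\|$ be a norm on $\mathbb R^d$ with dual norm $\|\cdot\|_*$. For $y\in\{\pm1\}^n$ and $b\in\mathbb R^n$, define
$$S_X(y)=\min\{\|w\|:\ y_ix_i^\top w\ge1\text{ for all }i\},\tag{SVM}$$
$$V_X(b)=\min\{\|w\|:\ Xw=b\}=\max\{b^\top\alpha:\ \|X^\top\alpha\|_*\le1\}.\tag{Interpolation}$$
We call a maximizer $\alpha$ a *dual optimum* for $b$. The dual form gives, for $b\ne0$,
$$\frac{\|b\|_2^2}{\|X^\top b\|_*}\le V_X(b)\le\frac{\|b\|_2}{\min_{\|u\|_2=1}\|X^\top u\|_*}.\tag{1}$$

**Definition 1.** *SVP occurs at $y$* if every minimizer in (SVM) satisfies $Xw=y$. *Uniform SVP occurs* if SVP occurs at every $y\in\{\pm1\}^n$.

If SVP occurs at $y$, then $S_X(y)=V_X(y)$ and the two problems have the same solutions.

### 2.3 Criteria for uniform SVP

Let $W_i$ be the set of all minimum-norm solutions of $X_{\setminus i}w=\sigma$, as $\sigma$ ranges over $\{\pm1\}^m$. This set is compact and symmetric about the origin. Put
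$$M=\max_{i\le n}\ \max_{w\in W_i}x_i^\top w .$$

**Proposition 1.** *For any norm and any $X$ of rank $n$:*

1. *If some dual optimum for $y$ has $y_i\alpha_i>0$ for all $i$, then SVP occurs at $y$.*
2. *Uniform SVP occurs if $M<1$ and fails if $M>1$.*

The proof is in Appendix A.

### 2.4 Data model

The entries of $X$ are independent standard Gaussians, and $d=d(n)\ge n$. The norm may depend on $n$ and $d$, but not on $X$. Since $x_i$ is independent of $W_i$, each inner maximum in $M$ is conditionally the maximum of a Gaussian process.

### 2.5 Previous results

Let $\xi(r)=\sum_{k\ge1}a_kr^k$ with $a_k\ge0$ and $\xi(1)<\infty$. The *mixed spin glass* with mixture $\xi$ is the centered Gaussian process $H_m$ on $\{\pm1\}^m$ with covariance
$$\mathbb E H_m(\sigma)H_m(\sigma')=m\,\xi(\sigma^\top\sigma'/m).$$

For polynomial $\xi$ and $\beta>0$, Theorem 1 of [15] states that $m^{-1}\mathbb E\log\sum_\sigma e^{\beta H_m(\sigma)}$ converges to the infimum $\mathcal P(\beta^2\xi)$ of the Parisi functional. It follows that the *ground state energy*
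$$\mathcal E(\xi)=\lim_{m\to\infty}\frac1m\,\mathbb E\max_\sigma H_m(\sigma)\tag{2}$$
exists and equals $\lim_{\beta\to\infty}\beta^{-1}\mathcal P(\beta^2\xi)$.

For general $\xi$, deleting the terms of degree above $K$ changes $m^{-1}\mathbb E\max H_m$ by at most $(2\log2\sum_{k>K}a_k)^{1/2}$. So (2) still exists, and it is the limit of the values for the truncations. The other known tools that we use are stated in Appendix A.

## 3 A lower bound for every norm

**Theorem 1** (No norm beats $\ell_2$). *Fix $\epsilon>0$ and suppose that $d\le(2/\pi-\epsilon)n^2$. Then the probability of uniform SVP tends to zero, uniformly over all norms on $\mathbb R^d$.*

**Remark 1.** The theorem also holds for $x_i\sim\mathcal N(0,\Sigma)$ with any positive definite $\Sigma$. The substitution $w\mapsto\Sigma^{1/2}w$ turns a change of covariance into a change of norm.

The proof is in Appendix B. Every interpolator is the Euclidean one plus a vector in the kernel of the data matrix. The kernel part adds independent noise to the leave-one-out process, and this can only make the process less likely to stay in $[-1,1]$.

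## 4 Exact thresholds for $\ell_p$-SVMs with $p>1$

For $1\le q<\infty$, let $\psi(z)=|z|^{q-1}\operatorname{sign}(z)$ and define
$$\xi_q(r)=\mu_q^{-2}\,\mathbb E[\psi(g)\psi(g')],$$
where $g,g'$ are standard Gaussians with correlation $r$.

The Hermite expansion of $\psi$ shows that $\xi_q$ is an odd power series with nonnegative, summable coefficients. Since $\mathbb E[g\psi(g)]=\mu_q$ and $\mathbb E[(g^3-3g)\psi(g)]=(q-2)\mu_q$, it begins
$$\xi_q(r)=r+\frac{(q-2)^2}{6}r^3+\cdots.$$
For example, $\xi_2(r)=r$ and $\xi_1(r)=\arcsin r$. Set $A_q=\mu_1^{q-1}/\mu_q$ and
$$d_p(n)=\begin{cases}\mathcal E(\xi_q)^2\,n^2&\text{if }4/3<p\le\infty,\\[2pt] A_q\,n^{q/2}\sqrt{(q+2)\log n}&\text{if }1<p\le4/3.\end{cases}$$

**Theorem 2** (Sharp threshold for $p>1$). *For every fixed $p\in(1,\infty]$ and $\epsilon\in(0,1)$,*
$$\lim_{n\to\infty}\mathbb P(\text{uniform SVP occurs for the }\ell_p\text{-SVM})=\begin{cases}0&\text{if }d\le(1-\epsilon)d_p(n),\\1&\text{if }d\ge(1+\epsilon)d_p(n).\end{cases}$$

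**Remark 2.** For $p=2$, the process $H_m$ is linear in $\sigma$, so $d_2(n)=2n^2/\pi$. Every other $p$ has a strictly larger threshold. Indeed, $1-r^3\ge\frac34(1-r)$ on $[-1,1]$, so the Sudakov–Fernique comparison with a linear process gives
$$\mathcal E(\xi_q)^2\ge\frac2\pi\Big(1+\frac{(q-2)^2}{8}\Big).$$

We prove the theorem in Appendix C. Near the threshold, the interpolator of $\sigma$ is proportional to $\psi(z)$, where $z=X_{\setminus i}^\top u$ and $u$ is close to $\sigma/\sqrt m$. We split it according to the size of $z_j$.

The coordinates with $|z_j|\le\log n$ form a *bulk*. Inner products between bulks obey a law of large numbers uniformly over all pairs of labelings. Their part of the leave-one-out process is therefore asymptotically the spin glass with mixture $\xi_q$, and its maximum is $\mathcal E(\xi_q)n/\sqrt d$.

The remaining coordinates form a *spike*. The spike is largest when $\sigma$ is the sign vector of a column $j$, and it then contributes $A_qn^{q/2}|x_{ij}|/d$. At $d\asymp n^2$, this is negligible exactly when $q<4$. Otherwise the largest entry of $X$ sets the threshold.

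## 5 Exact threshold for $\ell_1$-SVMs

Define
$$\kappa_\star=\max_{0<\theta<1}\theta^2\log(2-2\theta)\approx0.032 .$$
The maximum is attained near $\theta=0.347$.

**Theorem 3** (Sharp threshold for $p=1$). *For every fixed $\epsilon>0$,*
$$\lim_{n\to\infty}\mathbb P(\text{uniform SVP occurs for the }\ell_1\text{-SVM})=\begin{cases}0&\text{if }\log d\le(\kappa_\star-\epsilon)n^2,\\1&\text{if }\log d\ge(\kappa_\star+\epsilon)n^2.\end{cases}$$

The proof is in Appendix D. The constant can be understood as follows. Suppose $\log d=\kappa n^2$. An interpolator then has $\ell_1$ norm about $(2\kappa n)^{-1/2}$, and its normalized nonzero weights are nearly uniform on a simplex. One weight takes a fraction $\theta$ of the total with probability about $(1-\theta)^n$. Given this, a fresh example has margin above one with probability about $e^{-\kappa n/\theta^2}$. There are $2^n$ labelings, so we expect failure when $2(1-\theta)e^{-\kappa/\theta^2}>1$ for some $\theta$, that is, when $\kappa<\kappa_\star$.

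Above the threshold, we turn this count into a union bound. Below it, we show that $X$ contains a column whose sign vector is a labeling at which SVP fails.

**Remark 3.** The threshold in Theorem 3 is not universal over feature distributions. Let the entries be independent uniform signs, and let $d\ge n2^n$. With high probability every labeling appears as a column, a situation also used in [4]. Then $S_X(y)=1$, and every minimizer satisfies $1\le y_ix_i^\top w\le\|w\|_1=1$. So uniform SVP already occurs in exponential dimension.

It remains open whether the spin glass threshold for $p>4/3$ is universal over independent subgaussian features.

## A Proofs for Section 2

*Proof of Proposition 1.* (1) Any $w$ that is feasible for (SVM) satisfies
$$\|w\|\ge\alpha^\top Xw\ge\alpha^\top y=V_X(y)\ge S_X(y).$$
The second inequality is strict unless $Xw=y$. Hence every minimizer interpolates.

(2) Suppose $M>1$, and take $w\in W_i$ with $x_i^\top w>1$. Define $y$ by $y_{\setminus i}=X_{\setminus i}w$ and $y_i=1$. Then $w$ is feasible for (SVM) and $\|w\|\le V_X(y)$. If SVP occurred at $y$, then $V_X(y)=S_X(y)$, so $w$ would be a minimizer that does not interpolate. This is a contradiction.

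Suppose $M<1$. Fix $y$, a dual optimum $\alpha$ and an index $i$. Let $w\in W_i$ interpolate $y_{\setminus i}$. We have $\|w\|<V_X(y)$, since otherwise a minimum-norm interpolator of all of $y$ would lie in $W_i$ and force $M\ge1$. Therefore
$$V_X(y)>\|w\|\ge\alpha^\top Xw=V_X(y)-y_i\alpha_i(1-y_ix_i^\top w).$$
Since $y_ix_i^\top w<1$, we get $y_i\alpha_i>0$. This holds for every $i$, so part (1) applies. ∎

We use Gaussian concentration and the following known facts.

**Fact 1** ([7], with Gaussian concentration). Let $G$ be an $N\times k$ standard Gaussian matrix, and let $\|\cdot\|\le K\|\cdot\|_2$ be a norm on $\mathbb R^N$. With probability at least $1-2e^{-t^2/2}$, all unit vectors $u$ satisfy
$$\big|\,\|Gu\|-\mathbb E\|Ge_1\|\,\big|\le K(\sqrt k+t).$$

**Fact 2** (the VC bound [19, Chapter 8], with bounded differences). Take $d$ i.i.d. vectors in dimension at most $n$. With probability at least $1-e^{-n}$, the empirical and true measures of every intersection of two open or closed halfspaces differ by at most $C\sqrt{n/d}$, where $C$ is an absolute constant.

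**Fact 3** ([5]). If the covariances of two centered Gaussian vectors in $\mathbb R^N$ differ entrywise by at most $\Delta$, then their expected maxima differ by at most $2\sqrt{\Delta\log N}$.

**Fact 4** ([1, 17]). Let $G$ be a centered Gaussian vector.

- (a) If $G'$ is independent of $G$ and $K$ is symmetric and convex, then $\mathbb P(G+G'\in K)\le\mathbb P(G\in K)$.
- (b) For every $t>0$, $\mathbb P(\|G\|_\infty\le t)\ge\prod_i\mathbb P(|G_i|\le t)$.

**Fact 5** ([23]). The convex hull of $N$ independent standard Gaussian points in $\mathbb R^m$ misses the origin with probability $2^{1-N}\sum_{k<m}\binom{N-1}{k}$. This tends to zero if $N\ge3m$ and $m\to\infty$.

## B Proofs for Section 3

*Proof of Theorem 1.* Condition on $Z=X_{\setminus n}$ and write $x=x_n$. For each $\sigma$, choose a minimum-norm interpolator
$$w(\sigma)=Z^+\sigma+k(\sigma),\qquad Z^+=Z^\top(ZZ^\top)^{-1},\qquad k(\sigma)\in\ker Z.$$
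The Gaussian processes $x^\top Z^+\sigma$ and $x^\top k(\sigma)$ are independent. By Proposition 1 and Fact 4(a),
$$\mathbb P(\text{uniform SVP}\mid Z)\le\mathbb P\Big(\max_\sigma|x^\top w(\sigma)|\le1\,\Big|\,Z\Big)\le\mathbb P\big(\|(Z^+)^\top x\|_1\le1\mid Z\big).$$

The vector $(Z^+)^\top x$ has covariance $(ZZ^\top)^{-1}\succeq\|Z\|_{\rm op}^{-2}I_m$. By Fact 4(a) again, the last probability is at most $\mathbb P(\|G\|_1\le\|Z\|_{\rm op}\mid Z)$, where $G\sim\mathcal N(0,I_m)$ is independent of $Z$. This bound does not involve the norm.

With high probability, $\|G\|_1=(\sqrt{2/\pi}+o(1))n$ and $\|Z\|_{\rm op}\le\sqrt d+2\sqrt n$. The theorem follows. ∎

## C Proofs for Section 4

The main estimate is the following.

**Proposition 2.** *Suppose that*
$$n^2/2\le d\le n^{2q+4}\qquad\text{and}\qquad d/n^{q/2}\to\infty.\tag{3}$$
*Then, with high probability,*
$$M=\begin{cases}(\mathcal E(\xi_q)+o(1))\,n/\sqrt d&\text{if }q<4,\\[2pt](A_q+o(1))\,n^{q/2}\sqrt{2\log(nd)}/d+o(1)&\text{if }q\ge4.\end{cases}$$

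We prove it in Sections C.1–C.3 and treat the remaining dimensions in Section C.4.

### C.1 The form of the interpolators

Let $Z$ be a $k\times d$ standard Gaussian matrix with $k\in\{m,n\}$. By the law of large numbers, $D:=\mathbb E\|Z^\top e_1\|_q=(1+o(1))(\mu_qd)^{1/q}$.

Apply Fact 1 with $K=\max(1,d^{1/q-1/2})$ and $t=\sqrt n$. With probability at least $1-2e^{-n/2}$, all unit vectors $u$ satisfy
$$\big|\,\|Z^\top u\|_q/D-1\big|\le\delta_n,\qquad\text{where }\delta_n=O\big(\sqrt n\,d^{-1/\max(q,2)}\big).\tag{4}$$

The direction $u(\sigma)$ of a dual optimum for $\sigma\in\{\pm1\}^k$ maximizes $\sigma^\top u/\|Z^\top u\|_q$. If $\delta_n<1$, comparison with $\sigma/\sqrt k$ gives $\sigma^\top u(\sigma)/\sqrt k\ge(1-\delta_n)/(1+\delta_n)$. Hence
$$\|u(\sigma)-\sigma/\sqrt k\|_2^2\le4\delta_n.\tag{5}$$

From here to the end of Section C.3, assume (3), so that $\delta_n\to0$. Fix $i$, and let $Z=X_{\setminus i}$, with columns $Z_j$. For each $\sigma$, choose $u=u(\sigma)$ as a function of $Z$ and set $z=Z^\top u$.

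A minimum-norm interpolator $w$ of $\sigma$ satisfies $\sigma^\top u=z^\top w=\|z\|_q\|w\|_p$. The equality case of Hölder's inequality, together with (4) and (5), gives
$$w_j=\tau\,\psi(z_j),\qquad\tau=\frac{\sigma^\top u}{\|z\|_q^q}=(1+o(1))\frac{\sqrt n}{\mu_qd},\tag{6}$$
uniformly in $\sigma$.

There is one exception: when $q=1$ and $z_j=0$, we only get $|w_j|\le\tau$. Almost surely every $m$ columns are linearly independent. So there are fewer than $m$ exceptional indices, and $Zw=\sigma$ determines their weights. In all cases the interpolator $w(\sigma)$ is unique.

Let $T=\log n$ and $J(\sigma)=\{j:|z_j|>T\}$. Write $w(\sigma)=w^{\rm b}(\sigma)+w^{\rm s}(\sigma)$, where the spike $w^{\rm s}(\sigma)$ is the restriction of $w(\sigma)$ to $J(\sigma)$.

### C.2 The bulk is a spin glass

**Lemma 1.** *With probability $1-o(1/n)$,*
$$\max_\sigma|x_i^\top w^{\rm b}(\sigma)|=(\mathcal E(\xi_q)+o(1))\,n/\sqrt d .$$

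*Proof.* Let $\psi_T(z)=\psi(z)\mathbf 1\{|z|\le T\}$. This function has total variation $4T^{q-1}$, so it is a signed mixture of indicators of half-lines with that total mass. By Fact 2, uniformly over unit vectors $u,u'$,
$$\frac1d\sum_j\psi_T(Z_j^\top u)\psi_T(Z_j^\top u')=\mathbb E\big[\psi_T(Z_1^\top u)\psi_T(Z_1^\top u')\big]+O\big(T^{2q-2}\sqrt{n/d}\big).$$
Since $\psi_T(g)\to\psi(g)$ in $L^2$, the right side equals $\mu_q^2\xi_q(u^\top u')+o(1)$. The exceptional indices for $q=1$ contribute only $O(n/d)$ on this scale.

Combine this with (5), (6) and the uniform continuity of $\xi_q$. With probability $1-o(1/n)$ over $Z$, uniformly in $\sigma$ and $\sigma'$,
$$d\;w^{\rm b}(\sigma)^\top w^{\rm b}(\sigma')=m\,\xi_q(\sigma^\top\sigma'/m)+o(n).$$

Condition on such a $Z$. The left side is the covariance of the Gaussian process $\sqrt d\,x_i^\top w^{\rm b}(\sigma)$. By Fact 3 with $N=2^m$ and by (2), its expected maximum is $\mathcal E(\xi_q)n+o(n)$.

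The maximum is an $O(\sqrt n)$-Lipschitz function of $x_i$. It is therefore within $n^{3/4}$ of its mean, except with probability $e^{-\Omega(\sqrt n)}$. The same holds with $-x_i$ in place of $x_i$. ∎

### C.3 The spike comes from one feature

**Lemma 2.** *With probability $1-o(1/n)$, the following hold uniformly.*

1. *For every $\sigma$, $\|z_{J(\sigma)}\|_2\le(\mu_1+o(1))\sqrt n$.*
2. *For every $j$, the labeling $\sigma=\operatorname{sign}(Z_j)$ has $z_j=(\mu_1+o(1))\sqrt n$.*

*Proof.* For each set $J$ of $k\ge1$ columns, apply Fact 1 to the submatrix $Z_J$, with the $\ell_2$ and $\ell_1$ norms and $t=\sqrt{6k\log d}$. The total failure probability is at most $4\sum_{k\ge1}d^kd^{-3k}=O(d^{-2})$. Outside this event, every $J$ and every unit vector $v\in\mathbb R^k$ satisfy
$$\|Z_Jv\|_2\le\sqrt m+4\sqrt{k\log d},\qquad\big|\,\|Z_Jv\|_1-\mu_1m\big|\le4\sqrt{mk\log d}.\tag{7}$$

Take $J=J(\sigma)$, which we may assume is nonempty. Then
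$$T\sqrt k\le\|z_J\|_2\le\sqrt m+4\sqrt{k\log d}.$$
Since $\log d=O(\log n)$, this forces $k=O(n/\log^2n)$, and so $k\log d=o(n)$. By (7),
$$\|Z_J\|_{\rm op}=O(\sqrt n)\qquad\text{and}\qquad\|Z_J^\top\sigma\|_2\le\max_{\|v\|_2=1}\|Z_Jv\|_1\le(\mu_1+o(1))m .$$
Part (1) now follows from (5) and
$$\|z_J\|_2\le\|Z_J^\top\sigma\|_2/\sqrt m+\|Z_J\|_{\rm op}\,\|u-\sigma/\sqrt m\|_2 .$$

For part (2), write $z_j=\|Z_j\|_1/\sqrt m+Z_j^\top(u-\sigma/\sqrt m)$, and use (5) and (7) with $k=1$. ∎

*Proof of Proposition 2.* With high probability, Lemmas 1 and 2 hold for all $i$, and
$$x_{\max}:=\max_{i,j}|x_{ij}|=(1+o(1))\sqrt{2\log(nd)}.$$
Since $|z_j|\ge1$ on $J=J(\sigma)$,
$$|x_i^\top w^{\rm s}(\sigma)|\le x_{\max}\,\tau\sum_{j\in J}|z_j|^{q-1}\le x_{\max}\,\tau\,\|z_J\|_2^{\max(q-1,2)}.\tag{8}$$

If $q<4$, the right side is $O(n^{\max(q,3)/2}\sqrt{\log n}/d)$. This is $o(n/\sqrt d)$ because $d\ge n^2/2$. Lemma 1 gives the claim.

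If $q\ge4$, then $d/n^2\to\infty$, so the bulk contributes $o(1)$. The right side of (8) is at most $(A_q+o(1))x_{\max}n^{q/2}/d$, which gives the upper bound on $M$.

For the lower bound, choose $(i,j)$ with $|x_{ij}|=x_{\max}$, and take $\sigma=\operatorname{sign}(Z_j)$ with $Z=X_{\setminus i}$. By Lemma 2, $j\in J$ and $\|z_{J\setminus\{j\}}\|_2=o(\sqrt n)$. Hence
$$|x_i^\top w^{\rm s}(\sigma)|\ge x_{\max}\,\tau\big(|z_j|^{q-1}-\|z_{J\setminus\{j\}}\|_2^{q-1}\big)=(A_q+o(1))\,x_{\max}\,n^{q/2}/d.$$
Since $W_i$ is symmetric, this proves the claim. ∎

### C.4 The remaining dimensions

**Lemma 3.** *If $q\ge4$ and $n^2/2\le d=O(n^{q/2})$, then uniform SVP fails with high probability.*

*Proof.* We may assume $D/\sqrt n\to s\in[0,\infty)$. Write $X=[c\mid X']$, $y=\operatorname{sign}(c)$ and $a=|c|$. Assigning weight $t$ to the first feature gives
$$V_X(y)^p=\min_t\big\{|t|^p+V_{X'}(y-tc)^p\big\},\qquad S_X(y)^p\le|t|^p+V_{X'}\big(y\circ(\mathbf 1-ta)_+\big)^p.\tag{9}$$
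The second bound holds for every $t$, because $ta_i+(1-ta_i)_+\ge1$.

Apply Fact 2 to the function $|z|^q\mathbf 1\{|z|\le\log n\}$, as in Lemma 1. With high probability, $\|X'^\top u\|_q\ge(1-o(1))D$ for all unit vectors $u$.

Next, condition on $c$ and apply Fact 1 on the plane $\operatorname{span}(y,c)$, with deviation parameter $\log d$. With high probability, $\|X'^\top u\|_q\le(1+o(1))D$ for all unit vectors in that plane.

By (1), $V_{X'}(b)\le(1+o(1))\|b\|_2/D$ for all $b$, and the matching lower bound holds on $\operatorname{span}(y,c)$. By (9) and the law of large numbers, for each fixed $t_0>0$ and with high probability,
$$(D/\sqrt n)^p\,V_X(y)^p\ge\min_t\big\{s^p|t|^p+\|1-t|g|\|_{L^2}^p\big\}-o(1),$$
$$(D/\sqrt n)^p\,S_X(y)^p\le s^pt_0^p+\|(1-t_0|g|)_+\|_{L^2}^p+o(1).$$

The function being minimized is convex and coercive, and its derivative at zero is negative because $p>1$. Let $t_0>0$ be its minimizer. Since $\mathbb P(t_0|g|>1)>0$, taking the positive part strictly decreases the $L^2$ norm. Thus $S_X(y)<V_X(y)$ with high probability. ∎

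*Proof of Theorem 2.* If $d<n^2/2$, Theorem 1 gives failure. By Remark 2, this range lies below $d_p(n)$ for large $n$.

If $d>n^{2q+4}$, then $\delta_n=O(n^{-3/2})$. By (5) applied to $X$, with high probability $\|u(y)-y/\sqrt n\|_2<1/\sqrt n$ for every $y$. So $u(y)$ has the signs of $y$, and Proposition 1(1) gives uniform SVP.

Now let $d$ lie between these bounds. If $q<4$, then (3) holds, and Propositions 1 and 2 give the result.

If $q\ge4$, pass to a subsequence on which $d/n^{q/2}$ is bounded or tends to infinity. Lemma 3 covers the first case. In the second, note that $A_qn^{q/2}\sqrt{2\log(nd)}/d$ is decreasing in $d$ and tends to $1/(1\pm\epsilon)$ at $d=(1\pm\epsilon)d_p(n)$. Propositions 1 and 2 finish the proof. ∎

## D Proofs for Section 5

Throughout this appendix, $p=1$, $L=\log d$ and $h=\sqrt{2L}$. The two subsections prove the two halves of Theorem 3.

### D.1 Below the threshold

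Assume $L\le(\kappa_\star-\epsilon)n^2$. By Theorem 1, we may also assume $d\ge n^2/2$. Define $h_->0$ by $h_-^2=2\log(d/n)-2\log L$. For large $n$, we have $h_-^2\ge L-\log2-2\log L$ and $h^2-h_-^2\le6\log n$. Hence
$$h/h_-\le2\qquad\text{and}\qquad h/h_-=1+O\big((\log n)/L\big).\tag{10}$$

Let $\mathcal O$ be the set of $c\in\mathbb R^n$ with nonzero entries for which $a=|c|$ satisfies
$$\min_t\Big\{|t|+\frac{\|(\mathbf 1-ta)_+\|_2}{h_-}\Big\}<\min_t\Big\{|t|+\frac{\|\mathbf 1-ta\|_2}{h}\Big\}.\tag{11}$$
The next two lemmas together show that uniform SVP fails.

**Lemma 4.** *If $d\,\gamma_n(\mathcal O)\to\infty$, then uniform SVP fails with high probability.*

*Proof.* Fix $c\in\mathcal O$ and $y=\operatorname{sign}(c)$. Let $X=[c\mid X']$ with $X'$ standard Gaussian. We first show that SVP fails at $y$ with probability $1-o(1)$, uniformly in $c$.

*Upper bound on $S_X(y)$.* Fix a unit vector $e$. Since $d\,\bar\Phi(h_-)=\Omega(n\sqrt L)$, with high probability at least $3n$ columns of $X'$ have inner product at least $h_-$ with $e$. Their projections onto $e^\perp$ are independent standard Gaussians. By Fact 5, with high probability some convex combination of these columns equals $\varrho e$ with $\varrho\ge h_-$.

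Thus, for each fixed $b$, we have $V_{X'}(b)\le\|b\|_2/h_-$ with probability $1-o(1)$, uniformly in $b$. The second bound in (9) also holds for $p=1$. Apply it at the minimizer of the left side of (11). It shows that $S_X(y)$ is at most that left side.

*Lower bound on $V_X(y)$.* By convex duality, the right side of (11) equals $y^\top\alpha$ for some $\alpha$, depending only on $c$, with $|c^\top\alpha|\le1$ and $\|\alpha\|_2\le1/h$. Moreover,
$$\mathbb P(\|X'^\top\alpha\|_\infty>1)\le2d\,\bar\Phi(h)=o(1).$$
So with high probability $\alpha$ is dual feasible, and $V_X(y)$ is at least the right side of (11). Hence $S_X(y)<V_X(y)$.

*Finding such a column.* Now let all of $X$ be Gaussian. Fix $K>0$ and put $N=\lceil K/\gamma_n(\mathcal O)\rceil$, which is at most $d$ for large $n$. The first $N$ columns all miss $\mathcal O$ with probability at most $e^{-K}$. A union bound over these columns gives
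$$\mathbb P(\text{uniform SVP})\le e^{-K}+N\gamma_n(\mathcal O)\cdot o(1)\le e^{-K}+(K+1)\cdot o(1).$$
Let $n\to\infty$ and then $K\to\infty$. ∎

**Lemma 5.** *We have $d\,\gamma_n(\mathcal O)\to\infty$.*

*Proof.* It suffices to consider two cases.

**Case 1: $h/\sqrt n\to s\in[0,\infty)$.** Let $\nu$ be the equal mixture of $\mathcal N(s,1)$ and $\mathcal N(-s,1)$, and draw $c$ from $\nu^{\otimes n}$. The $a_i$ are then independent copies of $\chi=|s+g|$.

Multiply (11) by $h/\sqrt n$. The right side converges in probability to
$$\min_t\{s|t|+\|1-t\chi\|_{L^2}\}>0 .$$
Since $\mathbb E\chi>s$, this minimum is attained at some $t_0>0$.

If $s=0$, then by (10) the left side is at most $2\|(1-t\chi)_+\|_{L^2}+o(1)$ for every fixed $t>0$. This is below the limit of the right side once $t$ is large. Since $\nu^{\otimes n}=\gamma_n$, we get $\gamma_n(\mathcal O)\to1$.

If $s>0$, then $h/h_-\to1$, and the left side is at most $st_0+\|(1-t_0\chi)_+\|_{L^2}+o(1)$. This is below the limit of the right side because $\chi$ is unbounded. So $\nu^{\otimes n}(\mathcal O)\to1$. The law of large numbers for the log-likelihood ratio then gives
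$$\gamma_n(\mathcal O)\ge\exp\big(-n\,\mathrm{KL}(\nu\,\|\,\gamma_1)-o(n)\big).$$
Strict convexity of relative entropy gives $\mathrm{KL}(\nu\|\gamma_1)<s^2/2$. Since $d=\exp(ns^2/2+o(n))$, the claim follows.

**Case 2: $\eta:=m/h^2\to0$ and $h/m\to\zeta\ge0$.** Our assumption on $L$ gives $\zeta^2/2<\kappa_\star$.

*Parameters.* Let $\theta$ attain the maximum defining $\kappa_\star$. For $\delta\ge0$, set
$$\rho=\frac{\zeta+\delta}{\theta},\qquad F(\lambda)=\frac{\lambda^2(1-\theta)^2+(\zeta-\lambda\rho)^2}{1-\lambda},\qquad\beta=F'(\theta),$$
$$I=\log(2-2\theta)+\tfrac12\big(1-(1-\theta)^2-\beta-\rho^2\big).$$
At $\delta=0$, we have $\beta=1-(1-\theta)^2$, and therefore $I=(\kappa_\star-\zeta^2/2)/\theta^2>0$. By continuity, we can fix $\delta>0$ with $I>0$. The function $F(\lambda)-\beta\lambda$ is strictly convex on $(0,1)$ and is minimized at $\theta$.

*A set of columns.* Write $a\in\mathbb R^n$ as $(a_1,\ r\mathbf 1/\sqrt m+v)$, where $v\in\mathbb R^m$ is orthogonal to $\mathbf 1$. Let $\mathcal A$ be the set on which $r>0$ and
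$$0\le a_1-\rho\sqrt m\le1,\qquad0\le r^2-h^2-\beta m\le1,$$
$$\Big|\frac{\|v\|_2^2}{m}-(1-\theta)^2\Big|\le\epsilon_n,\qquad\|v\|_\infty\le\frac{h}{2\sqrt m},$$
where $\epsilon_n\to0$ is chosen below. Since $r/h\to1$, the set $\mathcal A$ lies in the open positive orthant for large $n$. Hence
$$\gamma_n\{c:|c|\in\mathcal A\}=2^n\gamma_n(\mathcal A).$$

*Its measure.* Under $\gamma_n$, the variables $a_1$, $r$ and $v$ are independent. The condition on $a_1$ has probability $e^{-\rho^2m/2-o(n)}$. The interval for $r$ has length at least $1/(3h)$, and $h=O(n)$. So its probability is at least $d^{-1}e^{-\beta m/2-o(n)}$.

For $v$, let $Q$ be the centered Gaussian law on $\mathbf 1^\perp$ with variance $(1-\theta)^2$ in each direction. Since $h/\sqrt m\to\infty$, Fact 4(b) shows that the condition on $\|v\|_\infty$ has $Q$-probability $e^{-o(n)}$. By the chi-squared tail bound, the condition on $\|v\|_2$ fails with $Q$-probability at most $2e^{-\Omega(\epsilon_n^2n)}$. Let $\epsilon_n\to0$ slowly enough that both conditions hold together with $Q$-probability $e^{-o(n)}$.

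On that event, the density of the standard Gaussian law on $\mathbf 1^\perp$ with respect to $Q$ is
$$(1-\theta)^{m-1}\exp\Big(\tfrac12\|v\|_2^2\big((1-\theta)^{-2}-1\big)\Big)=\exp\Big(m\log(1-\theta)+\tfrac m2\big(1-(1-\theta)^2\big)+o(n)\Big).$$
Multiplying the three estimates gives
$$d\,2^n\gamma_n(\mathcal A)\ge e^{In-o(n)}\to\infty.$$

*Verification of (11).* It remains to show that every $a\in\mathcal A$ satisfies (11) for large $n$. Take any sequence of such $a$, and put $t=\lambda\sqrt m/h$ with $\lambda\in(0,1)$ fixed. We have
$$\frac rh=1+\frac{\beta\eta}2+o(\eta),\qquad\frac{1-ta_1}{\sqrt m}=\sqrt\eta\,\big(\zeta-\lambda\rho+o(1)\big).\tag{12}$$
Consequently,
$$\frac{\|\mathbf 1-ta\|_2^2}m=\Big(1-\frac{\lambda r}h\Big)^2+\frac{\lambda^2\|v\|_2^2}{h^2}+\frac{(1-ta_1)^2}m=(1-\lambda)^2+\eta(1-\lambda)\big(F(\lambda)-\beta\lambda\big)+o(\eta).$$
Taking square roots,
$$\frac h{\sqrt m}\Big(|t|+\frac{\|\mathbf 1-ta\|_2}h\Big)=1+\frac\eta2\big(F(\lambda)-\beta\lambda+o(1)\big).$$

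The left side is convex in $\lambda\in\mathbb R$. After we subtract $1$ and divide by $\eta/2$, it converges pointwise on $(0,1)$, and hence locally uniformly. The limit has a strict interior minimum at $\theta$, so the global minima converge too. Thus $h/\sqrt m$ times the right side of (11) equals
$$1+\frac\eta2\big(F(\theta)-\beta\theta+o(1)\big).$$

For the left side of (11), take $\lambda=\theta$. By (12), the first coordinate of $\mathbf 1-ta$ is negative, and removing it lowers $\|\mathbf 1-ta\|_2^2/m$ by $\eta(\delta^2+o(1))$. Also $h/h_-=1+o(\eta)$ by (10). So $h/\sqrt m$ times the left side of (11) is at most
$$1+\frac\eta2\Big(F(\theta)-\beta\theta-\frac{\delta^2}{1-\theta}+o(1)\Big).$$
This proves (11). ∎

### D.2 Above the threshold

Assume $L\ge(\kappa_\star+\epsilon)n^2$. Put $\kappa=\kappa_\star+\epsilon/2$ and $f(t)=e^{-\kappa m/t^2}$.

**Lemma 6.** *Let $\Lambda$ be uniform on the probability simplex in $\mathbb R^m$. Then*
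$$\mathbb Ef(\|\Lambda\|_2)\le2^{-n}e^{-\epsilon n/2+o(n)}.$$

*Proof.* Let $k=\lceil\sqrt m\rceil$. The coordinates of $\Lambda$ outside the $k$ largest are at most $1/k$, so together they have Euclidean norm at most $k^{-1/2}$. Hence $\|\Lambda\|_2$ is at most $k^{-1/2}$ plus the sum of the $k$ largest coordinates.

The sum of any $k$ specified coordinates has the $\mathrm{Beta}(k,m-k)$ law, whose density is at most $m^k(1-s)^{m-k-1}$. There are at most $m^k$ sets of $k$ coordinates, and $f$ is increasing. Therefore
$$\mathbb Ef(\|\Lambda\|_2)\le m^{2k}\Big[\sup_{0\le s\le1}(1-s)\,e^{-\kappa/(s+k^{-1/2})^2}\Big]^{m-k-1}.$$

The supremum converges to $\sup_{0<s\le1}(1-s)e^{-\kappa/s^2}$. The definition of $\kappa_\star$ gives $1-s\le\frac12e^{\kappa_\star/s^2}$, so this limit is at most $\frac12e^{-\epsilon/2}$. Finally, $m^{2k}=e^{o(n)}$. ∎

Fix $i$, let $Z=X_{\setminus i}$, and let $\mathcal C\subset\mathbb R^m$ be the convex hull of the signed columns $\pm Z_j$. Its support function is $\|Z^\top u\|_\infty$, and it is the unit ball of $V_Z$.

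Let $R_\pm=\mathbb E\|Z^\top e_1\|_\infty\pm2\sqrt n$, so that $R_\pm=(1+o(1))h$. Let $\mathcal G_i$ be the event that $\mathcal C$ lies between the Euclidean balls of radii $R_-$ and $R_+$. By Fact 1, $\mathbb P(\mathcal G_i)\ge1-2e^{-n/2}$. For large $n$,
$$(R_+/R_-)^m=e^{o(n)}\qquad\text{and}\qquad R_-^2\ge2\kappa m^2 .$$

Almost surely, each facet of $\mathcal C$ is a simplex containing exactly $m$ signed columns. For $b\ne0$, let $\Lambda(b)$ be the vector of barycentric coordinates of the boundary point $b/V_Z(b)$ in a facet containing it.

A minimum-$\ell_1$ interpolator of $b$ expresses this point as a convex combination of signed columns, all of which must lie in that facet. So the interpolator $w(b)$ is unique, and on $\mathcal G_i$,
$$\|w(b)\|_2=V_Z(b)\,\|\Lambda(b)\|_2\le\|b\|_2\,\|\Lambda(b)\|_2/R_- .$$
Since $x_i$ is independent of $Z$, the Gaussian tail bound gives, for each $\sigma\in\{\pm1\}^m$,
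$$\mathbb P\big(\mathcal G_i,\ x_i^\top w(\sigma)\ge1\big)\le\mathbb E\big[\mathbf 1_{\mathcal G_i}\,f(\|\Lambda(\sigma)\|_2)\big].$$

The law of $Z$ and the event $\mathcal G_i$ are invariant under rotations of $\mathbb R^m$. On the right side we may therefore replace $\sigma$ by an independent uniform direction.

Now condition on $Z\in\mathcal G_i$, and compare this direction with that of a uniform point $U$ of $\mathcal C$. The direction of $U$ has density proportional to the $m$th power of the radial function of $\mathcal C$. With respect to the uniform law on the sphere, this density is at least $(R_-/R_+)^m$.

The body $\mathcal C$ is a union of simplices that join the origin to its facets. Within each of them, the radial projection of $U$ is uniform on the facet. So $\Lambda(U)$ is exactly uniform on the probability simplex. By Lemma 6,
$$\mathbb P\big(\mathcal G_i,\ x_i^\top w(\sigma)\ge1\big)\le(R_+/R_-)^m\,\mathbb Ef(\|\Lambda\|_2)\le2^{-n}e^{-\epsilon n/2+o(n)} .$$

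A union bound over $i$ and $\sigma$ yields
$$\mathbb P(M\ge1)\le2ne^{-n/2}+ne^{-\epsilon n/2+o(n)}\to0 .$$
By Proposition 1, uniform SVP occurs with high probability. This completes the proof of Theorem 3. ∎
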